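# The Worst-Case Order of Taylor Extrapolation along the Primal-Dual Central Path under the Mangasarian–Fromovitz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast Taylor extrapolation of order $r$ can follow the primal-dual central path of a smooth nonlinear program under the Mangasarian–Fromovitz condition, strict complementarity and second-order sufficiency. The methods considered expand the arc along which the residual decreases linearly. They use nonincreasing barrier parameters and full or damped steps. With linearly independent active gradients, they approach order $r+1$ per factorization. Without linear independence, we show that their best worst-case R-order of convergence to the end point of the path is an explicit number between $\sqrt{r+1}$ and $\sqrt{r+2}$. We also find the exact leading constant in the number of factorizations needed to meet each of a range of $o(\mu)$ stopping tolerances. The lower bounds hold for a set of starting points on a problem with three variables and three constraints. The upper bounds hold on every problem, from well centered starting points. In particular, the one-step acceptance theorem of Gould, Orban, Sartenaer and Toint does not extend to this setting. Expanding a different arc, at the same cost, restores one-step acceptance with any order below $(r+1)/2$ when $r\ge2$.

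**Keywords:** primal-dual interior point method, extrapolation, degenerate constraints, lower bound, moment sequence.

## 1 Introduction

This paper concerns the limits of fast local convergence for primal-dual interior point methods when the Lagrange multipliers are not unique. The problem is

$$\text{NLP}\equiv\begin{cases}\min & f(x)\\ \text{s.t.} & c(x)\ge0,\end{cases}\tag{1.1}$$

with smooth, possibly nonconvex, functions $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^p$. A primal-dual method perturbs the optimality conditions by a barrier parameter $\mu$ and follows the resulting central path as $\mu$ decreases to zero.

Gould, Orban, Sartenaer and Toint [3] proved that one Newton step per value of $\mu$ eventually suffices, even though their stopping test requires a dual residual of order $\mu^{1+\gamma}$. The order of convergence can be made arbitrarily close to two. Heeman and Forsgren [4] replaced the Newton step by a Taylor polynomial of degree $r$, which costs one factorization and $r$ solves, and obtained every order below $r+1$. Both analyses assume that the active constraint gradients are linearly independent (LICQ). Section 8 of [3] raises the hope that its results survive under the weaker Mangasarian–Fromovitz condition (MFCQ).

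Several results support that hope. Under MFCQ, strict complementarity and second-order sufficiency, the central path still exists, and its multipliers tend to the analytic center of the multiplier set [13]. The primal-dual step is still $\mathcal O(\mu)$ [12], and a modified Newton method converges quadratically [11]. For linear complementarity problems, high-order methods reduce the gap with arbitrarily high order although the solution need not be unique [10].

However, approaching the solution set is a weaker requirement than following the path. The earlier works closest to ours, by Bonnans and Gonzaga [1] and Gonzaga and Tapia [2], study this distinction for linear problems. They show that centering steps draw the iterates to the analytic center and, in [1], that the center is reached when convergence is not too fast. The observation that fast steps hardly move along the optimal face comes from that literature. We know of no published sharp estimate of what this costs a high-order method. The lower bound of Monteiro and Wright [6] concerns a different difficulty, the loss of strict complementarity.

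We give such an estimate for every $r\ge1$, assuming MFCQ, strict complementarity and second-order sufficiency. We consider the steps of [3, 4], with arbitrary nonincreasing barrier parameters and arbitrary damping. Suppose that the residual must be reduced to $\mu\exp(-\gamma|\log\mu|^\beta)$, where $0<\gamma<1$ and $0<\beta\le1$. The worst-case number of factorizations is then, to leading order,

$$\chi_r(\beta)\,\log_{r+1}\log(1/\mu),$$

for an explicit constant $\chi_r(\beta)\in(1,2)$. Under LICQ the constant is one. The best worst-case R-order of convergence to the end point of the path is $\rho_r=(r+1)^{1/\chi_r(1)}$. The orders in the following table are suprema.

| degree $r$ | 1 | 2 | 3 | 4 | $r\to\infty$ |
|---|---|---|---|---|---|
| order under LICQ | 2 | 3 | 4 | 5 | $r+1$ |
| order $\rho_r$ under MFCQ | 1.587 | 1.872 | 2.121 | 2.345 | $\sim\sqrt r$ |
| cost factor $\chi_r(1)$ | 1.5 | 1.753 | 1.844 | 1.889 | $\to2$ |

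Thus second-order extrapolation cannot follow the path even quadratically. The main difficulty in the lower bound is to exclude cancellations among Taylor coefficients of all orders, whatever the parameters. We construct a problem on which the partial sums of the Taylor series are moments of positive measures. We then show that the square-root loss is due to the choice of arc: another arc gives any order below $(r+1)/2$, and $(r+1)/2>\rho_r$ for $r\ge4$.

The lower bounds concern $o(\mu)$ tolerances and convergence to the end point of the path. They do not limit convergence to the solution set under $\Theta(\mu)$ tolerances.

Section 2 fixes notation and assumptions, and §3 collects the tools. The class of methods is defined in §4. We prove the lower bound in §5 and the upper bounds in §6. Section 7 returns to the algorithm of [3], and §8 concludes.

## 2 Notation and assumptions

### 2.1 Notation

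Norms are Euclidean unless indicated, and $e$ is the vector of ones. We write $w=(x,z)$, $C(x)=\operatorname{diag}(c(x))$ and $Z=\operatorname{diag}(z)$. The Jacobian of $c$ is $J(x)$. With $\mathcal L(w)=f(x)-z^Tc(x)$ and $\bar e=(0,e)$, let

$$\Psi(w;\mu)=\begin{bmatrix}\nabla_x\mathcal L(w)\\ C(x)z-\mu e\end{bmatrix}=\Psi(w;0)-\mu\bar e .\tag{2.1}$$

The Jacobian $\nabla\Psi(w)$ with respect to $w$ does not depend on $\mu$. A point $w$ is *strictly feasible* if $c(x)>0$ and $z>0$. Linear equality constraints that are kept satisfied, as in [3], can be removed by taking coordinates on the affine set that they define.

### 2.2 Assumptions

Let $x^*$ be a Karush–Kuhn–Tucker point, with active set $\mathcal A$ and inactive set $\mathcal I$, and put $G=J_{\mathcal A}(x^*)$. We assume that

**AS1** $f$ and $c$ are infinitely differentiable near $x^*$;

**AS2** MFCQ holds, that is, $Gs>0$ for some $s\in\mathbb R^n$;

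**AS3** some Lagrange multiplier is positive on $\mathcal A$.

The multiplier set is then a compact polytope. Its analytic center $z^*$ is the maximizer of $\sum_{i\in\mathcal A}\log z_i$. We put $w^*=(x^*,z^*)$ and assume that

**AS4** $H=\nabla_{xx}\mathcal L(w^*)$ is positive definite on $\ker G$.

## 3 Preliminary results

### 3.1 Moment sequences

Let $\mathcal M$ be the set of power series $M(\theta)=\sum_{k\ge0}M_k\theta^k$ with $M_k=\int x^k\,d\pi(x)$ for a probability measure $\pi$ on $[0,1]$. This set is convex, and it is compact for coefficientwise convergence. We write $\Delta M_k=M_{k-1}-M_k$. Every $M\in\mathcal M$ satisfies

$$\Delta M_k\ge0\qquad\text{and}\qquad M_k\ge M_1^k,\tag{3.1}$$

the latter by Jensen's inequality. For $N\in\mathcal M$ define

$$N^\dagger(\theta)=\frac1{(1-\theta)N(\theta)} .$$

The first assertion of the next lemma is classical. It is a form of the duality between Stieltjes and complete Bernstein functions (see [5] and [8, Chapter 7]). We include a proof.

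**Lemma 1** *Let $N\in\mathcal M$ and $M=N^\dagger$. Then $M\in\mathcal M$, and the following hold for $k\ge1$.*

*(i) $M_k=\sum_{i=1}^k\Delta N_i\,M_{k-i}$. In particular, $M_1=1-N_1$ and $M_k\ge\Delta N_k$.*

*(ii) $\Delta M_k\ge N_1(N_2-N_1^2)^{k-1}$.*

*(iii) If the measure of $N$ has mass at least $\omega$ at the point $1$, then $\Delta M_k\ge\omega M_{k-1}^2$.*

**Proof.** First let the measure of $N$ have $l$ atoms $x_i\in(0,1)$, with weights $\omega_i$. The function

$$\phi(\theta)=(1-\theta)N(\theta)=\sum_i\omega_i\frac{1-\theta}{1-\theta x_i}$$

has $l$ simple poles in $(1,\infty)$, a negative derivative elsewhere on the real line, and a positive limit at infinity. Its $l$ zeros $\theta_i$ are therefore the point $1$ and one point between each pair of consecutive poles. Hence

$$\frac1{\phi(\theta)}=\frac1{\phi(\infty)}+\sum_i\frac{1}{\theta_i|\phi'(\theta_i)|}\cdot\frac1{1-\theta/\theta_i}.$$

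This is the moment series of a positive measure on $[0,1]$ of mass $1/\phi(0)=1$. Such $N$ are dense in $\mathcal M$ and $N\mapsto N^\dagger$ is continuous, so $M\in\mathcal M$ in general. Let $\pi$ be its measure.

Part (i) follows by comparing coefficients in $M\cdot(1-\theta)N=1$. The identity $(1-\theta)M=1/N$ gives $\Delta M_1=N_1$ and $\Delta M_2=N_2-N_1^2$. If $N_1>0$, Jensen's inequality for the probability measure $(1-x)\,d\pi/N_1$ gives $\Delta M_k\ge N_1(\Delta M_2/N_1)^{k-1}$. This implies (ii), which is trivial when $N_1=0$.

For (iii) we may take $\omega>0$. Then $M(\theta)\le1/\omega$ on $[0,1)$, so that $\int(1-x)^{-1}d\pi\le1/\omega$. By the Cauchy–Schwarz inequality,

$$M_{k-1}^2\le\int x^{k-1}(1-x)\,d\pi\int\frac{x^{k-1}}{1-x}\,d\pi\le\frac{\Delta M_k}{\omega}.\qquad\square$$

**Lemma 2** *Let $\ell_1,\dots,\ell_l$ be affine functions on $\mathbb R^l$ whose coefficients and constant terms are nonnegative. Let $s\ge0$ satisfy $\ell_i(s)>0$ for all $i$. Then the system*

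$$s_i(\theta)\,\ell_i(s(\theta))=(1-\theta)\,s_i\,\ell_i(s),\qquad i=1,\dots,l,\tag{3.2}$$

*has a solution $s_i(\theta)=(1-\theta)s_iM^i(\theta)$ with $M^i\in\mathcal M$. Moreover $M^i=(N^i)^\dagger$, where*

$$N^i(\theta)=\frac{\ell_i(s(\theta))}{(1-\theta)\,\ell_i(s)}\in\mathcal M .\tag{3.3}$$

**Proof.** For arbitrary $M^1,\dots,M^l\in\mathcal M$, formula (3.3) defines a convex combination of these series and of $1/(1-\theta)$, which is the series of the unit mass at $1$. By Lemma 1, $(M^i)\mapsto((N^i)^\dagger)$ is thus a continuous map of the compact convex set $\mathcal M^l$ into itself. It has a fixed point by the Schauder–Tychonoff theorem, and a fixed point satisfies (3.2). $\square$

Note that the Taylor polynomial of degree $k$ of $s_i(\theta)$ takes the value $s_iM^i_k$ at $\theta=1$.

### 3.2 Rescaled optimality conditions

The matrix $\nabla\Psi(w^*)$ is singular when LICQ fails. We remove the singularity by a rescaling of the kind used to study the ends of central paths in [9, 13]. Let

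$$\mathcal D=\{(0,z):\ z_{\mathcal I}=0,\ G^Tz_{\mathcal A}=0\}.$$

Then $\Psi(w^*+d;0)=0$ for all $d\in\mathcal D$. Given $\nu>0$, every $w$ can be written uniquely as

$$w=w^*+d+\nu\xi,\qquad d\in\mathcal D,\quad\xi\in\mathcal D^\perp .\tag{3.4}$$

We have $\Psi(w;0)=\nu F(\xi,d,\nu)$, where

$$F(\xi,d,\nu)=\int_0^1\nabla\Psi(w^*+d+s\nu\xi)\,\xi\,ds .$$

This function is smooth also at $\nu=0$. Since $\Psi$ is affine in $z$, there is a bilinear map $Q$ such that

$$F(\xi,d,0)=\nabla\Psi(w^*)\xi+Q(\xi,d).\tag{3.5}$$

The definition also gives

$$F(s\xi,d,\nu)=sF(\xi,d,s\nu).\tag{3.6}$$

**Lemma 3** *Under AS1–AS4 there is $\xi^*\in\mathcal D^\perp$ with $F(\xi^*,0,0)=\bar e$. The derivative of $F$ with respect to $(\xi,d)$ is nonsingular at $(\xi^*,0,0)$.*

**Proof.** Write $\xi=(\xi_x,\xi_{\mathcal A},\xi_{\mathcal I})$, with $\xi_{\mathcal A}\in\operatorname{range}G$. The equation $F(\xi,0,0)=\bar e$ reads

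$$H\xi_x-G^T\xi_{\mathcal A}-J_{\mathcal I}(x^*)^T\xi_{\mathcal I}=0,\qquad Z^*_{\mathcal A}G\xi_x=e,\qquad C_{\mathcal I}(x^*)\xi_{\mathcal I}=e .$$

The third equation determines $\xi_{\mathcal I}$. The second is solvable, because optimality of the analytic center makes $(Z^*_{\mathcal A})^{-1}e$ orthogonal to $\ker G^T$. By AS4 we can adjust $\xi_x$ within $\ker G$ so that $H\xi_x-J_{\mathcal I}(x^*)^T\xi_{\mathcal I}\in\operatorname{range}G^T$. The first equation then determines $\xi_{\mathcal A}$.

Let $(\xi,d)$ be in the kernel of the derivative. The complementarity rows give $\xi_{\mathcal I}=0$ and $G\xi_x+(Z^*_{\mathcal A})^{-2}d_{\mathcal A}=0$. Multiplying by $d_{\mathcal A}^T$ gives $d=0$, and hence $G\xi_x=0$. The remaining rows become $H\xi_x=G^T\xi_{\mathcal A}$. Multiplying by $\xi_x^T$ and using AS4 gives $\xi_x=0$, and then $\xi_{\mathcal A}=0$. $\square$

By the implicit function theorem, the equation $F(\xi,d,\nu)=R$ has a smooth, locally unique solution $(\xi,d)=\Phi(R,\nu)$ on a product of balls around $(\bar e,0)$. The local central path is

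$$w^{\rm c}(\mu)=w^*+\Phi_d(\bar e,\mu)+\mu\,\Phi_\xi(\bar e,\mu).$$

It is smooth at $\mu=0$ and ends at $w^*$.

With a pair $(w,\nu)$ we associate, through (3.4), the errors

$$\eta=\|\xi-\xi^*\|,\qquad\delta=\|d\|,\qquad\zeta=\max(\eta,\delta).$$

The pair is *$\varepsilon$-centered* if $\zeta\le\varepsilon$ and $0<\nu\le\varepsilon$. For small $\varepsilon$, Lemma 3 shows that $\nabla\Psi(w)$ is then nonsingular. The point $w$ is also strictly feasible, since each product $c_i(x)z_i$ is positive and one of its factors is near a positive limit. Finally, the Lipschitz continuity of $F$ and $\Phi$ gives

$$\|\Psi(w;\nu)\|/\nu=\mathcal O(\zeta+\nu),\qquad \zeta=\mathcal O(\|\Psi(w;\nu)\|/\nu+\nu).\tag{3.7}$$

## 4 The algorithm

### 4.1 Extrapolation steps

Let $\nabla\Psi(w)$ be nonsingular and let $\mu\ge0$ be a target value. Define an arc near $\theta=0$ by

$$\Psi(w(\theta);\mu)=(1-\theta)\Psi(w;\mu),\qquad w(0)=w.\tag{4.1}$$

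Let $w^{[k]}=(x^{[k]},z^{[k]})$ be the value at $\theta=1$ of its Taylor polynomial of degree $k$. Then $w^{[0]}=w$, the point $w^{[1]}$ is the Newton point of [3], and $w^{[r]}$ is the extrapolated point of [4]. We call the move to $w^{[r]}$ a *full step*.

> **Algorithm 4.1: [Extrapolation of order $r$]**
>
> **Initialization.** A strictly feasible $w_0$ and $\mu_0>0$ are given.
>
> **Step $j=0,1,\dots$** Choose $\mu_{j+1}\in[0,\mu_j]$. Factorize $\nabla\Psi(w_j)$, which must be nonsingular, and compute $w_j^{[1]},\dots,w_j^{[r]}$ for the target $\mu_{j+1}$. Choose a strictly feasible $w_{j+1}$ with
> $$x_{j+1}\in\operatorname{conv}\{x_j^{[0]},\dots,x_j^{[r]}\},\qquad z_{j+1}\in\operatorname{conv}\{z_j^{[0]},\dots,z_j^{[r]}\}.$$

The choices may use complete knowledge of the problem. Inner iterations correspond to repeating a target. The class allows variable order, and separate primal and dual step lengths in $[0,1]$. It also allows searches along the Taylor polynomial, whose value at $\theta\in[0,1]$ is $\sum_{k<r}(\theta^k-\theta^{k+1})w^{[k]}+\theta^rw^{[r]}$.

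### 4.2 Stopping tolerances

As in [3], a strictly feasible $w$ *passes the test at $\mu$* if

$$\|C(x)z-\mu e\|\le\epsilon^{\rm C}(\mu)\qquad\text{and}\qquad\|\nabla_x\mathcal L(w)\|_{B^{-1}}\le\epsilon^{\rm D}(\mu).\tag{4.2}$$

The tolerances are positive, and $\epsilon^{\rm C}(\mu)\le\bar\kappa\mu$ for a constant $\bar\kappa<1$. The matrix $B$ is either the identity or a uniformly positive definite preconditioner $W+J^TC^{-1}ZJ$ with $W$ uniformly bounded. We measure tolerances on the scale

$$\epsilon_{\beta,\gamma}(\mu)=\mu\exp(-\gamma|\log\mu|^\beta),\qquad0<\beta\le1,\quad0<\gamma<1 .\tag{4.3}$$

This is the tolerance $\mu_k^{1+\gamma_k}$ of [3] with $\gamma_k=\gamma|\log\mu_k|^{\beta-1}$. The exponent $\gamma_k$ is constant for $\beta=1$ and tends to zero for $\beta<1$.

### 4.3 The critical constants

Let $g$ be the piecewise linear function on $[0,\infty)$ that interpolates

$$g(m)=\log_{r+1}(m+r+1),\qquad m=0,1,2,\dots$$

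It is concave, with $g(0)=1$ and slopes in $(0,1)$. The ratio $g(m)/m$ decreases strictly to zero, and $g(1)>1$. There is therefore a unique $\bar m>1$ with $g(\bar m)=\beta\bar m$. We define

$$\chi_r(\beta)=1+1/\bar m,\qquad\rho_r=(r+1)^{1/\chi_r(1)} .\tag{4.4}$$

For $\beta=1$ we have $\bar m\le2$, because $g(2)\le2$. Solving for $\bar m$ gives

$$\chi_r(1)=1+\frac{\log\big((r+1)(r+2)/(r+3)\big)}{\log\big((r+2)^2/(r+3)\big)}.$$

Moreover $1/2<1/\chi_r(1)=g(\bar m)/(\bar m+1)<g(1)/2$, since $g(m)/(m+1)$ decreases on $[1,2]$. Hence

$$\sqrt{r+1}<\rho_r<\sqrt{r+2}.\tag{4.5}$$

## 5 A lower bound

### 5.1 A degenerate problem

Let $u=\frac7{10}(-5,4,1)^T$ and $v=\frac79(1,2,-3)^T$. The vectors $e,u,v$ are mutually orthogonal, and

$$u_iv_i=u_i+v_i,\qquad i=1,2,3 .\tag{5.1}$$

For $\lambda\in\{0,1\}$ and $x=(a,b,y)$, consider

$$\text{P}_\lambda\equiv\begin{cases}\min & 3a+\frac32a^2+\frac12y^2\\ \text{s.t.} & ae+bu+\lambda y(a+b)v\ge0 .\end{cases}$$

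Problem $\text{P}_0$ is a convex quadratic program. The extra term in $\text{P}_1$ makes errors in the multipliers visible in the dual residual.

At $x^*=0$ all constraints are active and $G=[\,e\ \ u\ \ 0\,]$. Thus MFCQ holds and LICQ fails. The multipliers are the nonnegative vectors $e+tv$, and their analytic center is $z^*=e$. The kernel of $G$ is the $y$-axis, where the Lagrangian has curvature one for every multiplier. So AS1–AS4 hold.

We work with the points

$$x=(a,b,0),\qquad z=(1+q)e+tv .\tag{5.2}$$

At such a point, a direct calculation using (5.1) gives

$$\begin{aligned}\nabla_x\mathcal L(w)&=\big(3(a-q),\ 0,\ -\lambda\|v\|^2\,t(a+b)\big)^T,\\ C(x)z&=a(1+q)\,e+b(1+q+t)\,u+t(a+b)\,v .\end{aligned}\tag{5.3}$$

Let $\varrho(\mu)\ge0$ solve $\varrho+\varrho^2=\mu$. The central path is given by $a=q=\varrho(\mu)$ and $b=t=0$.

Define $\mathcal S(\mu)$ as the set of strictly feasible points (5.2) with $a,b,q,t\in(0,1]$ and $\min(a,q)\ge\varrho(\mu)$. These sets grow as $\mu$ decreases. For small $\mu>0$, the set $\mathcal S(\mu)$ contains points arbitrarily close to $w^{\rm c}(\mu)$. On $\mathcal S(\mu)$ we put

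$$\alpha=\min(a,q),\qquad h=b/a .$$

Since $c_1(x)>0$, we have $h<1$.

### 5.2 The effect of one step

The next lemma shows that a step cannot greatly reduce both $\alpha$ and $t$, and bounds the possible reductions.

**Lemma 4** *Let $w\in\mathcal S(\mu)$, and let $w^+$ result from a step of Algorithm 4.1 on $\text{P}_\lambda$ with target $\mu$. Then $w^+\in\mathcal S(\mu)$. With $\kappa_0=144^{-r}/12$, at least one of the following holds:*

$$\alpha^+\ge\kappa_0\alpha^{r+1},\qquad h^+\ge\kappa_0ht,\qquad t^+\ge\kappa_0t;\tag{5.4}$$

$$\alpha^+\ge\kappa_0\alpha,\qquad h^+\ge\kappa_0ht^r,\qquad t^+\ge\kappa_0ht^r.\tag{5.5}$$

**Proof.** Write $\varrho=\varrho(\mu)$ and apply Lemma 2 to

$$s=(a-\varrho,\ q-\varrho,\ b,\ t),\qquad \ell=(1+\varrho+q,\ 1+\varrho+a,\ 1+q+t,\ a+b).$$

As functions of $s$, the $\ell_i$ have nonnegative coefficients and constant terms. We have

$$s_1\ell_1-s_2\ell_2=(1+2\varrho)(a-q),\qquad a(1+q)-\mu=s_1\ell_1-\varrho(a-q).$$

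By (5.3), $\Psi(w;\mu)$ is therefore a linear function of the four products $s_i\ell_i$. The solution of (3.2) thus gives an arc of the form (5.2) that solves (4.1). By uniqueness, it is the arc used by the algorithm.

It follows that $w^{[k]}$ has the form (5.2), with coordinates

$$a_k=\varrho+s_1M^1_k,\qquad q_k=\varrho+s_2M^2_k,\qquad b_k=bM^3_k,\qquad t_k=tM^4_k .$$

All four are nonincreasing in $k$. From (3.3),

$$N^1_k=\frac{1+\varrho+q_k}{1+\varrho+q},\qquad N^3_k=\frac{1+q_k+t_k}{1+q+t},\qquad N^4_k=\frac{a_k+b_k}{a+b}.\tag{5.6}$$

We shall use $1+q+t\le3$ and $a+b\le2a$ repeatedly.

Since $a(\theta)-q(\theta)=(1-\theta)(a-q)$, we have $a_k=q_k$ for $k\ge1$. Linearizing $a(1+q)=\mu$ then gives

$$a_1=\frac{\mu+aq}{1+a+q}\ge\frac{\alpha^2}3 .\tag{5.7}$$

Both $(a_k/a)$ and $(q_k/q)$ are moment sequences. Applying (3.1) to the one whose denominator is $\alpha$ yields

$$a_k=q_k\ge\alpha(a_1/\alpha)^r,\qquad1\le k\le r .\tag{5.8}$$

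Lower bounds on $a$, $q$, $t$ and $b/a$ are preserved by separate convex combinations in $x$ and in $z$. It therefore suffices to prove one of (5.4) and (5.5) for all of $w^{[0]},\dots,w^{[r]}$. Together with $a_k,q_k\ge\varrho$, this also gives $w^+\in\mathcal S(\mu)$. Both alternatives hold for $w^{[0]}$, so let $1\le k\le r$.

*Case 1: $a_1\le a/2$.* The bound on $\alpha$ in (5.4) follows from (5.7) and (5.8). By Lemma 1(i), $M^4_1=1-N^4_1\ge1/4$. Hence $t_k\ge4^{-r}t$ by (3.1).

It remains to bound $b_k/a_k$. The measure of $N^4$ has mass at least $\varrho/(2a)$ at $1$, so Lemma 1(iii) gives $t_{k-1}-t_k\ge16^{-r}t\varrho/(2a)$. By Lemma 1(i),

$$b_k\ge b\,\Delta N^3_k\ge\tfrac13b\,(t_{k-1}-t_k)\ge\tfrac16\,16^{-r}ht\,\varrho .\tag{5.9}$$

Also, (5.6) shows that $\Delta N^3_i\ge\frac13\Delta N^1_i$ for all $i$. Induction in the recurrence of Lemma 1(i) gives $M^3_k\ge3^{-k}M^1_k$, so that

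$$b_k\ge3^{-r}bM^1_k\ge3^{-r}h\,(a_k-\varrho).\tag{5.10}$$

Averaging (5.9) and (5.10) gives $b_k\ge\frac1{12}16^{-r}ht\,a_k$. This proves (5.4).

*Case 2: $a_1>a/2$.* Now (5.8) gives $a_k=q_k\ge2^{-r}\alpha$. Let $\pi_4$ be the measure of $M^4$. Then

$$\int(1-x)\,d\pi_4=1-M^4_1=N^4_1\ge\tfrac14 .$$

The measure $\pi$ of $N^3$ dominates the sum of $\frac t3\pi_4$ and a mass $\frac13$ at $1$. Hence $N^3_1\ge1/3$, and

$$N^3_2-(N^3_1)^2=\frac12\iint(x-x')^2\,d\pi\,d\pi\ge\frac t9\int(1-x)^2d\pi_4\ge\frac t{144}.$$

Lemma 1(ii) gives $b_{i-1}-b_i\ge\frac b3(t/144)^{i-1}$ for all $i\ge1$. Consequently

$$\frac{b_k}{a_k}\ge\frac{b_k-b_{k+1}}a\ge\frac h3\Big(\frac t{144}\Big)^r,$$

and, by Lemma 1(i),

$$t_k\ge t\,\Delta N^4_k\ge t\,\frac{b_{k-1}-b_k}{2a}\ge\frac{ht}6\Big(\frac t{144}\Big)^{r-1}.$$

This proves (5.5). $\square$

We next translate the stopping test into the same coordinates.

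**Lemma 5** *If $w\in\mathcal S(0)$ passes the test at $\mu\le1$, then $a=\Theta(\mu)$ and $t=\mathcal O(\epsilon^{\rm C}(\mu)/\mu)$. If $\lambda=1$, then also $t=\mathcal O(\epsilon^{\rm D}(\mu)/\mu)$.*

**Proof.** Each product $c_i(x)z_i$ lies in $[(1-\bar\kappa)\mu,2\mu]$, and their mean is $a(1+q)$. Hence $a=\Theta(\mu)$. By (5.3) and orthogonality, $t(a+b)\|v\|\le\epsilon^{\rm C}(\mu)$.

Let $\lambda=1$. Since $z$ is bounded, $z_i/c_i(x)=\mathcal O(1/\mu)$. The $y$-column of $J$ is $(a+b)v$, so the diagonal entry $B_{yy}$ is bounded. The Cauchy–Schwarz inequality gives

$$\|v\|^2t(a+b)=|\partial_y\mathcal L(w)|\le B_{yy}^{1/2}\,\|\nabla_x\mathcal L(w)\|_{B^{-1}}=\mathcal O(\epsilon^{\rm D}(\mu)).\qquad\square$$

### 5.3 Counting factorizations

**Theorem 6** *Apply Algorithm 4.1 to $\text{P}_\lambda$ from $w_0\in\mathcal S(\mu_0)$. Let $\mu>0$ be small and put $L=\log_{r+1}\log(1/\mu)$. Suppose that one of the following holds:*

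*(i) $w_j$ passes the test at $\mu$, with $\lambda=1$ and $\epsilon^{\rm D}=\mathcal O(\epsilon_{\beta,\gamma})$;*

*(ii) $w_j$ passes the test at $\mu$, with $\epsilon^{\rm C}=\mathcal O(\epsilon_{\beta,\gamma})$;*

*(iii) $\|w_j-w^*\|\le\mu$, in which case we put $\beta=1$.*

*Then*

$$j\ge\chi_r(\beta)\,L-\mathcal O(\log L).$$

*The implied constant depends on $r$, $w_0$ and the test, but not on the choices made in the algorithm.*

**Proof.** Since $\chi_r(\beta)<2$, we may assume that $j\le2L$. By induction, $w_i\in\mathcal S(\mu_i)\subseteq\mathcal S(\mu_{i+1})$, so Lemma 4 applies to every step. Call a step *long* if (5.4) holds, and *short* otherwise.

Let $V_i=(-\log\alpha,-\log h,-\log t)$, evaluated at $w_i$. Define comparison vectors by $\bar V_0=(1,1,1)$ and the rules

$$(A,U,T)\mapsto\begin{cases}((r+1)A,\ U+T,\ T)&\text{for a long step,}\\ (A,\ U+rT,\ U+rT)&\text{for a short step.}\end{cases}$$

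These maps are linear and monotone, and all entries of $\bar V_i$ are at least one. Taking logarithms in Lemma 4 and using induction, we obtain the componentwise bound

$$V_i\le\big(\|V_0\|_\infty+i\log(1/\kappa_0)\big)\bar V_i .\tag{5.11}$$

Suppose that $n_{\rm L}$ of the first $j$ steps are long and $n_{\rm S}$ are short. Let $m_i\ge0$ be the number of consecutive long steps just before the $i$-th short step. Starting from $U=T$, a run of $m$ long steps followed by a short step multiplies both $U$ and $T$ by $m+r+1$. The first and third entries of $\bar V_j$ are therefore

$$(r+1)^{n_{\rm L}}\qquad\text{and}\qquad\prod_{i=1}^{n_{\rm S}}(m_i+r+1).$$

In each of the three cases, $-\log\alpha=\Omega(|\log\mu|)$ and $-\log t=\Omega(|\log\mu|^\beta)$ at $w_j$. This follows from Lemma 5 in cases (i) and (ii), and from (5.2) in case (iii). The factor in (5.11) is $\mathcal O(L)$, so

$$n_{\rm L}\ge L-\mathcal O(\log L),\qquad\sum_{i=1}^{n_{\rm S}}g(m_i)\ge\beta L-\mathcal O(\log L).\tag{5.12}$$

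Let $g_0+g_1m$ be a supporting line of the concave function $g$ at $\bar m$. Then $g_0\ge1>g_1>0$ and $\beta=g_1+g_0/\bar m$. Since $\sum m_i\le n_{\rm L}$, the second inequality in (5.12) gives

$$g_0n_{\rm S}+g_1n_{\rm L}\ge\beta L-\mathcal O(\log L).$$

Adding $g_0-g_1$ times the first gives $g_0\,j\ge g_0(1+1/\bar m)L-\mathcal O(\log L)$, as required. $\square$

**Remark 5.1.** Monotonicity of the targets is used only to ensure that $\varrho(\mu_{j+1})\le\alpha$ at $w_j$. If $a=q$ at $w_0$, and the same convex weights are used for $x$ and $z$, then $a=q$ throughout. The condition becomes $0\le\mu_{j+1}\le c(x_j)^Tz_j/3$. The theorem then also covers arbitrary centering parameters in $[0,1]$, including predictor-corrector alternations. Some restriction on the targets is needed in Lemma 4, since a suitably increased target gives $t_1=0$. ■

## 6 Local convergence analysis

### 6.1 The lower bound is attained

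We return to a general problem, and show that the behavior described in Lemma 4 is the worst possible.

**Lemma 7** *Under AS1–AS4 there are $\varepsilon_0,\kappa_1>0$ with the following property. Let $(w,\nu)$ be $\varepsilon_0$-centered, let $\mu=\sigma\nu$ with $0<\sigma\le1$, and let $w^+$ result from the full step with target $\mu$. Then the errors of $(w^+,\mu)$ satisfy*

$$\eta^+\le\kappa_1(\eta\delta+\nu+\nu^{r+1}/\mu),\tag{6.1}$$

$$\|d^+-(1-\sigma)^rd\|\le\kappa_1(\sigma\eta\delta+\nu).\tag{6.2}$$

*If $\sigma=1$, then moreover*

$$\zeta^+\le\kappa_1(\eta\delta\,\zeta^{r-1}+\nu).\tag{6.3}$$

**Proof.** Put $R=F(\xi,d,\nu)$. In the coordinates (3.4), with $\nu$ fixed, the arc (4.1) solves

$$F(\xi(\theta),d(\theta),\nu)=(1-\theta)R+\theta\sigma\bar e .\tag{6.4}$$

It equals $\Phi(R+\theta(\sigma\bar e-R),\nu)$ near $\theta=0$. The value $(\tilde\xi,\tilde d)$ at $\theta=1$ of its Taylor polynomial of degree $r$ is thus a polynomial in $\sigma$, with coefficients smooth in $(\xi,d,\nu)$ near $(\xi^*,0,0)$. We have $\xi^+=\tilde\xi/\sigma$ and $d^+=\tilde d$. Define

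$$E(\nu,\sigma)=(E_\xi,E_d)=\big(\tilde\xi-\sigma\xi^*,\ \tilde d-(1-\sigma)^rd\big),$$

suppressing the dependence on $(\xi,d)$.

First let $\nu=0$. By (3.5), equation (6.4) can be solved explicitly in three cases.

- If $\sigma=0$, the arc is $((1-\theta)\xi,\ d)$.
- If $d=0$, the arc is $((1-\theta)\xi+\theta\sigma\xi^*,\ 0)$.
- If $\xi=\xi^*$, the arc is $(\phi\,\xi^*,\ (1-\theta)d/\phi)$, where $\phi=1-\theta(1-\sigma)$.

In each case $E(0,\sigma)=0$. Integrating the mixed third derivative with respect to $\sigma$, $d$ and $\xi$ gives

$$E(0,\sigma)=\mathcal O(\sigma\eta\delta).\tag{6.5}$$

Since $E(\nu,\sigma)=E(0,\sigma)+\mathcal O(\nu)$, this proves (6.2).

The quantity $E(0,1)$ is the error at $\bar e$ of the Taylor polynomial of $\Phi(\cdot,0)$ about $R$. It is therefore $\mathcal O(\zeta^{r+1})$, and its second derivatives with respect to $(\xi,d)$ are $\mathcal O(\zeta^{r-1})$. It vanishes when $\xi=\xi^*$ and when $d=0$, so it is $\mathcal O(\eta\delta\zeta^{r-1})$. This proves (6.3).

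Now let $\sigma=0$ and $\nu>0$. By (3.6), the arc is

$$\xi(\theta)=(1-\theta)\,\Phi_\xi(R,(1-\theta)\nu),\qquad d(\theta)=\Phi_d(R,(1-\theta)\nu).$$

The function $\xi(\theta)$ vanishes at $\theta=1$, and its derivative of order $r+1$ is $\mathcal O(\nu^r)$ on $[0,1]$. Hence $E_\xi(\nu,0)=\mathcal O(\nu^r)$. Smoothness, $E(0,0)=0$ and (6.5) give

$$E_\xi(\nu,\sigma)=E_\xi(0,\sigma)+E_\xi(\nu,0)+\mathcal O(\sigma\nu)=\mathcal O(\sigma\eta\delta+\nu^r+\sigma\nu).$$

Division by $\sigma$ proves (6.1). $\square$

We reduce $\varepsilon_0$ so that $\varepsilon_0\le1$ and $\kappa_1\varepsilon_0\le1/2$. Fix $\tau\in(1,r+1)$ and put $\omega=\min(1,r+1-\tau)$. For targets $\mu\in[\nu^\tau,\nu]$, Lemma 7 gives

$$\eta^+\le\kappa_1(\eta\delta+2\nu^\omega),\qquad\delta^+\le\delta+\kappa_1\nu .\tag{6.6}$$

The proof of Theorem 6 suggests taking, on average, $\bar m$ long steps for each short one. Put $m_i=\lfloor(i+1)\bar m\rfloor-\lfloor i\bar m\rfloor$. The *balanced schedule* consists of blocks $i=0,1,\dots$ of full steps. Block $i$ has $m_i$ steps with $\mu_{j+1}=\mu_j^\tau$, followed by one step with $\mu_{j+1}=\mu_j$.

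**Theorem 8** *Assume AS1–AS4. Let $0<\beta\le1$ and $1<\tau<r+1$, and write $\chi=\chi_r(\beta)$. There is $\varepsilon>0$ such that the balanced schedule is well defined from every $\varepsilon$-centered pair $(w_0,\mu_0)$, and the following hold.*

*(i) $|\log\mu_j|=\Theta(\tau^{j/\chi})$.*

*(ii) For some $\gamma_0>0$ and all large $j$,*

$$\|\Psi(w_j;\mu_j)\|/\mu_j+\|w_j-w^*\|\le\exp(-\gamma_0|\log\mu_j|^\beta).$$

*(iii) Let $0<\gamma<1$, and let both tolerances be $\Omega(\epsilon_{\beta,\gamma})$. For every small $\mu$, an initial part of the schedule, followed by full steps with target $\mu$, passes the test at $\mu$ within $\chi\log_\tau\log(1/\mu)+\mathcal O(1)$ steps.*

**Proof.** The first $i$ blocks contain $\lfloor i\bar m\rfloor+i$ steps, of which $\lfloor i\bar m\rfloor$ reduce the target. The first $j$ steps thus contain $j/\chi+\mathcal O(1)$ reductions, which proves (i).

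Let $\zeta_i$ and $\nu_i$ be the error and the barrier parameter at the start of block $i$, and suppose that both are small. By (6.6), after $l\le m_i$ steps of the block,

$$\delta=\mathcal O(\zeta_i+\nu_i),\qquad\eta=\mathcal O(\zeta_i^{\,l+1}+\nu_i^\omega).$$

We apply (6.3) to the last step. As the $m_i$ are bounded, there is $K\ge1$ with the following property. If $\zeta_i+\nu_i^\omega\le1/K$, then all pairs in block $i$ are $\varepsilon_0$-centered, their errors are at most $K(\zeta_i+\nu_i^\omega)$, and

$$\zeta_{i+1}\le K\big(\zeta_i^{\,m_i+r+1}+\nu_i^\omega\big).\tag{6.7}$$

Put $T_0=1$ and $T_{i+1}=\tau^{g(m_i)}T_i$, so that $T_{i+1}\le(m_i+r+1)T_i$. The function $g$ is affine on an interval containing $\bar m$ and all the $m_i$. Hence $\sum_{l<i}g(m_l)=ig(\bar m)+\mathcal O(1)$, and

$$T_i=\Theta(\tau^{\beta\bar mi}),\qquad|\log\nu_i|=\tau^{\lfloor i\bar m\rfloor}|\log\mu_0| .\tag{6.8}$$

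Since $\beta\le1$, a small enough $\varepsilon$ ensures that $2K\zeta_0\le\exp(-T_0)$ and that $4K^2\nu_i^\omega\le\exp(-T_{i+1})$ for all $i$. If $2K\zeta_i\le\exp(-T_i)$, then (6.7) applies and gives

$$2K\zeta_{i+1}\le\tfrac12(2K\zeta_i)^{m_i+r+1}+2K^2\nu_i^\omega\le\exp(-T_{i+1}).$$

By induction the schedule is well defined, and all errors in block $i$ are at most $\exp(-T_i)$. Part (ii) follows from (6.8), (3.4) and (3.7).

For (iii), stop at the last $j$ with $\mu_j\ge\mu$. By (i), $j\le\chi\log_\tau\log(1/\mu)+\mathcal O(1)$. Since $\mu>\mu_j^\tau$, the bounds (6.6) show that one step with target $\mu$ gives $\zeta\le\exp(-\gamma_1|\log\mu|^\beta)$ for a constant $\gamma_1>0$. Each further step gives $\zeta^+\le\kappa_1(\zeta^2+\mu)$. After a bounded number of these, $\zeta=\mathcal O(\exp(-|\log\mu|^\beta))$. The residual is then $o(\epsilon_{\beta,\gamma}(\mu))$ by (3.7). $\square$

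As $\tau$ may be arbitrarily close to $r+1$, the constant in Theorem 6 is sharp for every $r$ and $\beta$. We now express the case $\beta=1$ in terms of the R-order of a sequence $w_j\to w^*$, defined as $\liminf_j\big|\log\|w_j-w^*\|\big|^{1/j}$.

**Corollary 9** *On every problem satisfying AS1–AS4, and for every $\rho<\rho_r$, an instance of Algorithm 4.1 converges to $w^*$ with R-order at least $\rho$ from all sufficiently well centered pairs. On $\text{P}_0$ and $\text{P}_1$, no instance started in $\mathcal S(\mu_0)$ converges to $w^*$ with R-order greater than $\rho_r$.*

**Proof.** Theorem 8 with $\beta=1$ gives R-order at least $\tau^{1/\chi_r(1)}$. The second statement is Theorem 6(iii) with $\mu=\|w_j-w^*\|$. $\square$

### 6.2 An alternative arc

By (6.2), a step with small $\sigma$ leaves $d$ almost unchanged. The reason is that the arc (4.1) corrects $d$ only near $\theta=1$, which a Taylor polynomial at $\theta=0$ does not capture. This suggests letting the *relative* residual decrease linearly. Given $(w,\nu)$ and a target $\mu$, put $\nu(\theta)=(1-\theta)\nu+\theta\mu$ and replace (4.1) by

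$$\frac{\Psi(w(\theta);\nu(\theta))}{\nu(\theta)}=(1-\theta)\frac{\Psi(w;\nu)}{\nu}.\tag{6.9}$$

Arcs that combine centering with reduction of the barrier parameter have been used for linear complementarity problems, for example by Potra and Stoer [7]. The Taylor polynomial of degree $r$ of (6.9) again costs one factorization of $\nabla\Psi(w)$ and $r$ solves.

**Theorem 10** *Assume AS1–AS4, $r\ge2$ and $1<\tau<(r+1)/2$. Let $(w_0,\mu_0)$ be $\varepsilon_0$-centered, with $\mu_0$ small enough and $\|\Psi(w_0;\mu_0)\|\le\mu_0^2$. Put $\mu_{j+1}=\mu_j^\tau$, and take one full step based on (6.9) for each $j$. Then the iterates are strictly feasible, and*

$$\|\Psi(w_j;\mu_j)\|\le\mu_j^2,\qquad w_j=w^*+\mu_j\dot w^{\rm c}(0)+\mathcal O(\mu_j^2).$$

*In particular, each component in which $\dot w^{\rm c}(0)$ is nonzero converges with Q-order $\tau$.*

**Proof.** Let $(w,\nu)$ be $\varepsilon_0$-centered with $\|\Psi(w;\nu)\|\le\nu^2$, and let $\mu=\nu^\tau$. Put $R(\theta)=\bar e+(1-\theta)\Psi(w;\nu)/\nu$. On all of $[0,1]$, equation (6.9) is solved by

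$$w(\theta)=w^*+\Phi_d(R(\theta),\nu(\theta))+\nu(\theta)\,\Phi_\xi(R(\theta),\nu(\theta)).$$

This is a smooth function of $(R(\theta),\nu(\theta))$, which is affine in $\theta$ with derivative $\mathcal O(\nu)$. Since $w(1)=w^{\rm c}(\mu)$, Taylor's theorem gives

$$w^+=w^{\rm c}(\mu)+\mathcal O(\nu^{r+1})=w^{\rm c}(\mu)+o(\mu^2).$$

For small $\nu$, the pair $(w^+,\mu)$ is thus $\varepsilon_0$-centered and satisfies $\|\Psi(w^+;\mu)\|\le\mu^2$. Induction and the smoothness of $w^{\rm c}$ complete the proof. $\square$

By (4.5), $(r+1)/2>\rho_r$ for $r\ge4$. For these degrees, and $\tau$ close to $(r+1)/2$, the new iteration has a higher worst-case order than every instance of Algorithm 4.1.

## 7 An application

We now consider the outer iteration of [3]. For each value $\mu_k$, it iterates until the test (4.2) is passed, and then reduces the barrier parameter. Under LICQ and suitable bounds on the parameters, Theorem 6 of [3] states that the first Newton step is accepted for all large $k$. This fails under MFCQ, and no fixed degree of extrapolation along (4.1) repairs it.

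**Theorem 11** *Let $r\ge1$, $1<\tau<r+1$, $\mu_{k+1}=\mu_k^\tau$ and $\epsilon^{\rm D}(\mu)=o(\mu)$. Apply this outer iteration to $\text{P}_1$, with full steps based on (4.1) as inner iterations. Start from $w_0\in\mathcal S(\mu_0)$ with $(w_0,\mu_0)$ sufficiently well centered. Then every inner iteration terminates and the accepted points converge to $w^*$. However, the first step is rejected for infinitely many $k$.*

**Proof.** By (6.6), a step that reduces the parameter from $\nu$ gives $\zeta^+\le\zeta+2\kappa_1\nu^\omega$. By (6.3), a step that keeps it gives $\zeta^+\le\max(\zeta,2\kappa_1\nu)$. Since $\sum_k\mu_k^\omega$ is small, all pairs are $\varepsilon_0$-centered. The iterates are therefore strictly feasible, and Lemma 4 applies to every step.

Suppose that an inner iteration does not terminate. The coordinates $a,b,q,t$ are nonincreasing, so they converge. In each coordinate, $w^{[1]}$ lies between $w$ and $w^{[r]}$. The Newton steps, and hence the residuals, thus tend to zero. The test is then passed, a contradiction.

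After the first full step we have $q=a$. At the point accepted for $\mu_k$, Lemma 5 gives $b<a=\Theta(\mu_k)$ and $t=o(1)$. The accepted points therefore converge to $w^*$.

Consider the step from this point with target $\mu_{k+1}$, in the notation of Lemma 4. By Lemma 1(i) and (5.6),

$$b_1=b\,\frac{q-q_1+tN^4_1}{1+q+t}\le bq+\tfrac12(a_1+b_1).$$

Together with (5.7), this gives

$$N^4_1=\frac{a_1+b_1}{a+b}\le\frac{2(a_1+bq)}a=\mathcal O\Big(\frac{\mu_{k+1}}{\mu_k}+\mu_k\Big).$$

These bounds are summable over $k$, and $t^+\ge t(1-N^4_1)^r$ by (3.1). If the first step were accepted for all large $k$, the positive coordinate $t$ would stay bounded away from zero. This contradicts $t=o(1)$. $\square$

For instance, take $r=1$, $\tau=3/2$, $\epsilon^{\rm C}(\mu)=\mu/2$, $\epsilon^{\rm D}(\mu)=\mu^{1.1}$ and $W=I$. Every hypothesis of [3, Theorem 6] other than LICQ then holds, with $\epsilon_\tau=1/4$ in the notation of that paper, and its conclusion fails.

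**Remark 7.1.** The loss of accuracy occurs on every problem that satisfies AS1–AS4 but not LICQ. Take one full step for each $\mu_{j+1}=\mu_j^\tau$, from a sufficiently well centered pair. As above, all pairs remain well centered, so both $x_j-x^*$ and $\Psi(w_j;\mu_j)$ are $\mathcal O(\mu_j)$. On the other hand, (6.2) gives

$$\delta_{j+1}\ge\big(1-(r+1)\mu_j^{\tau-1}\big)\delta_j-\kappa_1\mu_j .$$

For small $\mu_0$, it follows that $\delta_j\ge\delta_0/2-2\kappa_1\mu_0$. On the open set of such starting points with $\delta_0>8\kappa_1\mu_0$, (3.7) shows that the residual is exactly of order $\mu_j$. The primal variables still converge fast, but the multipliers do not converge to $z^*$. ■

## 8 Conclusion

Under MFCQ, strict complementarity and second-order sufficiency, we have found the exact leading term of the worst-case cost of following the central path with Algorithm 4.1. The result covers every degree $r$ and every tolerance (4.3). Losing linear independence lowers the order per factorization from $r+1$ to about $\sqrt{r+1}$, and it invalidates the one-step acceptance theorem of [3]. For $r\ge2$, the arc (6.9) recovers one-step acceptance with any order below $(r+1)/2$.

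The lower bound is a worst-case statement about starting points in $\mathcal S(\mu_0)$. It does not cover overrelaxed steps, or increases of the barrier parameter beyond those of Remark 5.1. We do not know whether $(r+1)/2$ is the best worst-case order of convergence to $w^*$ attainable, for large $r$, with one factorization and $r$ solves per step.

## References

[1] J. F. Bonnans and C. C. Gonzaga, *Convergence of interior point algorithms for the monotone linear complementarity problem*, Mathematics of Operations Research, 21 (1996), pp. 1–25.

[2] C. C. Gonzaga and R. A. Tapia, *On the convergence of the Mizuno–Todd–Ye algorithm to the analytic center of the solution set*, SIAM Journal on Optimization, 7 (1997), pp. 47–65.

[3] N. I. M. Gould, D. Orban, A. Sartenaer, and Ph. L. Toint, *Superlinear convergence of primal-dual interior point algorithms for nonlinear programming*, SIAM Journal on Optimization, 11 (2001), pp. 974–1002. Numbering refers to the preprint of April 26, 2000.

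[4] P. Heeman and A. Forsgren, *On the asymptotic behavior of a higher-order extrapolation primal-dual interior-point method for nonlinear programming*, arXiv:2507.01866, 2025.

[5] Th. Kaluza, *Über die Koeffizienten reziproker Potenzreihen*, Mathematische Zeitschrift, 28 (1928), pp. 161–170.

[6] R. D. C. Monteiro and S. J. Wright, *Local convergence of interior-point algorithms for degenerate monotone LCP*, Computational Optimization and Applications, 3 (1994), pp. 131–155.

[7] F. A. Potra and J. Stoer, *On a class of superlinearly convergent polynomial time interior point methods for sufficient LCP*, SIAM Journal on Optimization, 20 (2009), pp. 1333–1363.

[8] R. L. Schilling, R. Song, and Z. Vondraček, *Bernstein Functions: Theory and Applications*, second edition, De Gruyter, Berlin, 2012.

[9] J. Stoer and M. Wechs, *Infeasible-interior-point paths for sufficient linear complementarity problems and their analyticity*, Mathematical Programming, 83 (1998), pp. 407–423.

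[10] J. Stoer, M. Wechs, and S. Mizuno, *High order infeasible-interior-point methods for solving sufficient linear complementarity problems*, Mathematics of Operations Research, 23 (1998), pp. 832–862.

[11] L. N. Vicente and S. J. Wright, *Local convergence of a primal-dual method for degenerate nonlinear programming*, Computational Optimization and Applications, 22 (2002), pp. 311–328.

[12] S. J. Wright, *Effects of finite-precision arithmetic on interior-point methods for nonlinear programming*, SIAM Journal on Optimization, 12 (2001), pp. 36–78.

[13] S. J. Wright and D. Orban, *Properties of the log-barrier function on degenerate nonlinear programs*, Mathematics of Operations Research, 27 (2002), pp. 585–613.
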